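# Progressive Certified Handover under Hidden Confounding via a Complete Criterion for Shared Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The controllers that learned policies are meant to replace often act on information that no log records. Existing certificates for progressive handover exclude this case, and use staging to avoid a product of importance weights. We determine exactly when a handover can be certified without propensities, under any known pattern of hidden confounding. Our main result is a complete identification theorem for all finite causal graphs in which nodes may share mechanisms, whether the sharing is nested, crossed or sequential. A deployment has a valid and consistent certificate if and only if each confounded component that affects a reward has a *hedge-free copy* in one of the logs.

The criterion shows that staging changes what can be identified. On a production line with $n$ operators and two items per batch, full handover can be certified one operator at a time, but by no shorter schedule, whatever the amount of data. In every nested bandit, $r$ certified stages with $I$ inner steps are worth at most one stage with $I^r$ steps, and this bound is attained. All greedy schedules end at the same scope, and deciding whether that scope contains every action is NP-complete.

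## 1 Introduction

A machine operator who adjusts a process, or a clinician who adjusts a dose, responds to cues that are never written down. Some cues concern the current step, and others a whole batch or patient. Before such a person's decisions are given to a learned policy, one wants a confidence bound on that policy's value. Woydt and Zuercher [1] formalise this task for nested causal bandits and propose *progressive certified handover*: transfer one level, collect fresh data, and certify the next. Their certificate needs correct propensities and no action-driven state within a level. They show that violating either condition can trigger a harmful handover, and they leave latent causes of actions to future work.

Two questions therefore come before any concentration bound. Which handovers can be certified from such logs? And can a sequence of certified deployments reach a policy that the legacy log alone cannot certify? A negative answer to the second looks plausible, since each deployment is allowed only when its value is already determined by the earlier data.

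We answer the first question completely and the second affirmatively. The difficulty is that an episode runs the same mechanisms many times. The classical identification algorithm treats all nodes as unrelated, so on the unrolled graph it is sound but incomplete. We prove that one additional operation makes it complete: reassembling a confounded component from other occurrences of its mechanisms.

**Contributions.** *Complete criterion.* Theorem 1 characterises certifiability for any finite target graph and any finite collection of log graphs with shared mechanisms. It covers cross-level confounding and within-level dynamics. When the criterion holds, Algorithm 1 gives an anytime certificate for all policies at once. *Theory of handover.* Theorem 2 shows that there is a largest reachable scope, that greedy schedules find it, and that each stage can at most multiply the effective loop counts. *Separations.* Theorem 3 and Corollary 4 give bandits in which staged handover succeeds and every valid one-shot gate fails. Theorem 5 proves that the multiplicative law is sharp and that reachability is NP-complete.

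## 2 Related Work

**Certified deployment.** High-confidence policy improvement [2] and baseline bootstrapping [3] assume unconfounded logs, as does [1]. With overlap, every scope is then identified from the legacy log, and staging affects only the sample size. Here it affects identification itself.

**Complete identification without sharing.** The algorithm of Tian and Pearl [4] is complete and runs in polynomial time when each node has its own mechanism [5, 6]. The theory extends to sequential plans [7], several experiments [8, 9] and several domains [10]. Jahn, Karnik and Schulman [11] treat periodic graphs, but let mechanisms vary over time. In these settings a component has at most one candidate copy per log, and our criterion reduces to the familiar hedge test.

**Repeated mechanisms.** Panel methods [16], hierarchical causal models [12] and causal inference for exchangeable data [13] all exploit replication. The identification results of [12] concern the limit of infinitely many subunits. For relational models, Ejaz and Bareinboim [14] give sufficient conditions, and a necessary condition for queries within one instance. Rabel and Runge [15] study identification from mechanisms that repeat under a symmetry. The idea of reusing a mechanism observed elsewhere is common to this literature, and the sufficiency half of Theorem 1 combines it with [4]. To our knowledge, the converse and the theory of certified schedules are new.

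**Algebraic tools.** Our converse adapts the independence of connected subgraph densities, due to Whitney and to Erdős, Lovász and Spencer [17, 18]. Parametrising a discrete latent-variable model by omitting one letter of each alphabet is also standard [19, 20]. The new step is to let the omitted letter depend on the moment being parametrised.

## 3 Preliminaries

**Graphs.** All graphs are finite and acyclic. They have observed nodes and independent, parentless latent nodes. We write $\mathrm{pa}(v)$ and $\mathrm{la}(v)$ for the observed and latent parents of $v$, and $\mathrm{An}(T)$ for $T$ together with its observed ancestors. Two observed nodes are *neighbours* if they share a latent parent. The words *connected* and *component* refer to this relation.

**C-factors.** If node $v$ has kernel $q_v$, the c-factor of a set $T$ is

$$Q[T](x)=\mathbb E\prod_{v\in T}q_v\bigl(x_v\mid x_{\mathrm{pa}(v)},U_{\mathrm{la}(v)}\bigr).$$

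It factorises over the components of $T$. Summing over $x_v$ gives $Q[T\setminus v]$ whenever $v$ has no child in $T$. In particular, $Q[\mathrm{An}(T)]$ is the marginal law of $\mathrm{An}(T)$.

Order a set $F$ topologically as $v_1,\dots,v_n$ and put $F_i=\{v_1,\dots,v_i\}$. For positive kernels, these two facts give the Tian–Pearl formula [4] for a component $C$ of $F$:

$$Q[C]=\prod_{i:\,v_i\in C}\frac{Q[F_i]}{Q[F_{i-1}]},\qquad Q[F_i]=\sum_{x_{F\setminus F_i}}Q[F].\tag{1}$$

**Hedges.** Let $T$ be nonempty and connected, and call its nodes *roots*. A set $F\supseteq T$ is *rooted at $T$* if it is connected and every node of $F\setminus T$ has a child in $F$. Such a set lies in $\mathrm{An}(T)$. A *hedge* for $T$ is a rooted set other than $T$ itself, a vertex-set form of the notion in [5]. If none exists, $T$ is *hedge-free*. This can be tested in polynomial time by repeatedly deleting childless non-roots and nodes outside the component of $T$.

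## 4 Episodes with Shared Mechanisms

Fix finitely many *labels* and *latent types*. Each label has a list of observed slots and a list of typed latent slots.

**Definition 1 (Episode graph and model).** In an *episode graph*, each latent node has a type. Each observed node is either a *mechanism node*, with a label and one parent per slot, or a *policy node*, with no latent parent. A nonempty set $\mathcal R$ of mechanism nodes is marked as rewards.

A *model* $\theta$ on the alphabet $\mathcal X=\{0,\dots,m-1\}$ gives each latent type a law on an arbitrary space, and each label $f$ a kernel $q_f$. Nodes with the same type or label use the same law or kernel. A *policy* $\pi$ gives each policy node a kernel. For known payoffs $\rho_R:\mathcal X\to[0,1]$, its value is

$$V(\pi;\theta)=\frac1{|\mathcal R|}\sum_{R\in\mathcal R}\mathbb E\,\rho_R(X_R).$$

**Assumption 1 (Positivity and independent episodes).** Mechanism kernels and logging policies are strictly positive. Episodes are independent.

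No lower bound on the kernels is assumed known. Legacy actions are mechanism nodes, so their propensities are unknown and may depend on latents.

**Definition 2 (Certifiability).** Suppose $K$ episodes are observed from each of finitely many *log graphs*. A *target graph* $G^*$ is *certifiable* from them if the following holds for every alphabet, all logging and target policies, all payoffs and every $\delta\in(0,1)$. There are statistics $\underline V_K$ such that, in every model,

$$\Pr\bigl[\underline V_K\le V(\pi;\theta)\text{ for all }K\bigr]\ge1-\delta
\quad\text{and}\quad \underline V_K\to V(\pi;\theta)\text{ in probability.}$$

**Definition 3 (Scope and schedule).** Let $G$ be a legacy episode graph consisting of mechanism nodes, and let $\mathbf A$ be a set of *action labels*, none carried by a reward. For a *scope* $\mathcal I\subseteq\mathbf A$, the graph $G_{\mathcal I}$ turns each node labelled in $\mathcal I$ into a policy node with the same observed parents.

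An *$r$-stage schedule* is a sequence $\emptyset=\mathcal I_0,\mathcal I_1,\dots,\mathcal I_r$ in which each $G_{\mathcal I_t}$, $t\ge1$, is certifiable from $G_{\mathcal I_0},\dots,G_{\mathcal I_{t-1}}$. Its last scope is *reachable* in $r$ stages. A scope reachable in one stage is certifiable *in one shot*.

**Definition 4 (Nested template).** A *nested template* is a graph whose observed and latent variables have levels in $\{1,\dots,L\}$. Each variable has its own label or type, no parent has a lower level than its child, and there is one reward, at level 1.

Given loop counts $\mathbf I=(I_1,\dots,I_L)$, the episode graph $G(\mathbf I)$ has one instance of a level-$\ell$ variable for each address $(i_L,\dots,i_\ell)\in[I_L]\times\dots\times[I_\ell]$. An instance reads the instances of its parents whose addresses are prefixes of its own.

**Remark 1 (Relation to nested causal bandits).** The bandits of [1], with finite alphabets, are nested templates with one action per level and with no latent acting on an action or across levels. Definition 4 drops these restrictions. Definition 1 also allows an inner step to depend on earlier ones.

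## 5 Certification by Copying

For a reward $R$ of $G^*$, the components of the set of mechanism nodes in $\mathrm{An}(R)$ are its *required districts*. With $a$ ranging over the policy nodes of $\mathrm{An}(R)$ and $D$ over these districts,

$$\mathbb E\,\rho_R(X_R)=\sum_{x\in\mathcal X^{\mathrm{An}(R)}}\rho_R(x_R)\prod_a\pi_a(x_a\mid x_{\mathrm{pa}(a)})\prod_DQ[D](x).\tag{2}$$

Each node has one *port* holding itself, and one port per observed slot holding the parent in that slot.

**Definition 5 (Copy).** A *copy* of a district $D$ in a log graph is an injective, label-preserving map $\phi$ from $D$ to the mechanism nodes of that graph such that:

- **(C1)** two latent slots of nodes in $D$ hold the same latent node if and only if the corresponding slots in $\phi D$ do;
- **(C2)** if two ports in $\phi D$ hold the same node, so do the corresponding ports in $D$.

The copy is *hedge-free* if $\phi D$ is hedge-free in the log graph.

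By (C2), an assignment $x$ in the target induces an assignment $x^\phi$ to $\phi D$ and its parents, port by port. By (C1),

$$Q[D](x)=Q[\phi D](x^\phi).\tag{3}$$

**Algorithm 1 (Copy certificate).** The input is a hedge-free copy $\phi D$ of every required district, $K$ episodes per log, and $\delta$. Put $n_D=|\mathrm{An}(\phi D)|$ and

$$J=\sum_Dm^{n_D},\qquad \kappa=\sum_D(2n_D)^{n_D},\qquad \beta_K=\sqrt{\frac{\log(2JK(K+1)/\delta)}{2K}}.$$

1. Compute the empirical law of each $\mathrm{An}(\phi D)$. Let $\hat p$ be the smallest of the $J$ cell frequencies. If $\hat p\le2\beta_K$, return $0$.
2. For each $D$, start with $F=\mathrm{An}(\phi D)$ and use its empirical law as $Q[F]$. While $F\ne\phi D$, shrink $F$ as follows. If it is disconnected, pass to the component containing $\phi D$ by (1). Otherwise, sum out a non-root with no child in $F$.
3. Evaluate the results at $x^\phi$, setting any remaining coordinates to $0$. Substitute them into (2) and average over rewards to obtain $\widehat V(\pi)$.
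4. Return $\underline V_K(\pi)=\widehat V(\pi)\exp(-2\kappa\beta_K/\hat p)$.

**Worked instantiation at $L=2$.** A hidden batch property $U$ affects a measurement $W$ and an outcome $Y$. For each item, a separate hidden cue affects $W$ and the operator's action $A$. The action affects $Y$, and the reward reads $(W,Y)$.

The district $\{W,Y\}$ is required. Within one item it has the hedge $\{A,W,Y\}$, so the classical algorithm fails however many items are unrolled. But $W$ from item 1 and $Y$ from item 2 form a hedge-free copy, which gives

$$\Pr\bigl(W=w,Y=y\mid\mathbf{do}(a)\bigr)=\Pr\bigl(W^1=w,\ Y^2=y\mid A^2=a\bigr).$$

## 6 Complete Criterion and Progressive Handover

The main theorem says that whenever Algorithm 1 does not apply, no method can succeed.

**Theorem 1 (Copy criterion).** *Under Assumption 1, the following are equivalent for any target graph and any finite collection of log graphs.*

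- *(a) The target is certifiable from the logs.*
- *(b) Any two models on a common alphabet with the same log laws have the same value, for all target policies and payoffs.*
- *(c) Every required district has a hedge-free copy in some log graph.*

*If (c) holds, let $p>0$ be the smallest true probability of the $J$ cells. With probability at least $1-\delta$, simultaneously for all $K$ and $\pi$, Algorithm 1 satisfies*

$$0\le V(\pi;\theta)-\underline V_K(\pi)\le 6\kappa\beta_K/p.\tag{4}$$

*If (c) fails, let $s$ bound the number of observed nodes in each graph, and let $k\ge1$ bound the number of observed slots of a label. For every $m>sk$ there are a policy, payoffs and an integer $N$ with the following property. Arbitrarily close to Lebesgue-almost every model with latents uniform on $[N]$ lies another with the same log laws and a strictly smaller value.*

*Proof sketch.* (1) *Sufficiency* follows from (1)–(3). (2) *Free moments:* the moments of connected products of kernels, with one output letter omitted, are algebraically independent. (3) *Spare letters:* the omitted letter may be chosen, separately for each product, to be one that none of its factors reads. (4) *Logs:* a node that outputs this letter has no child in the product, so eliminating it preserves hedge-freeness. The logs therefore depend only on coordinates that come from hedge-free sets. (5) *Value:* if (c) fails, the value depends on some other coordinate, which can be moved alone. The full proof is in Appendix A. ∎

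**Remark 2 (Symmetric mechanisms).** Suppose a label is known to be invariant under a group of permutations of its slots, as when it aggregates an unordered set of parents. Theorem 1 still holds if a copy may reorder each node's slots by that group. In Appendix A one identifies atoms, and kernel entries, that lie in the same orbit. The argument is otherwise unchanged.

**Remark 3 (Alphabet size).** Some condition on $m$ is needed. Suppose a latent-free label with three slots is logged only with parent tuples $(a,a,b)$, $(a,b,a)$ and $(b,a,a)$. A target node with three distinct parents has no copy. Its kernel is nevertheless identified when $m=2$, because every binary triple has two equal entries.

### 6.1 What a Schedule Can Reach

A certificate needs the law of each reward's ancestors separately. A deployment reveals the joint law of the whole episode. The next theorem bounds what this extra information can achieve.

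**Theorem 2 (Structure of handover).** *Let $G$ be any legacy episode graph.*

- *(i) There is a reachable scope $\mathcal I^\star$ containing every reachable scope. Every increasing schedule that cannot be extended to a larger scope ends at $\mathcal I^\star$. The running unions of any schedule again form a schedule, each certifiable from the preceding log alone.*
- *(ii) If some reward descends from all other observed nodes, every reachable scope is certifiable in one shot.*
- *(iii) For a nested template, a scope reachable in $r$ stages with loop counts $(I_1,\dots,I_L)$ is certifiable in one shot with loop counts $(I_1^r,\dots,I_L^r)$.*

The proof is in Appendix B. Part (i) supports two design choices in [1]: never reversing a handover, and clearing old buffers. Neither reduces the largest scope that can be certified.

### 6.2 The Handover Gate

Along an increasing $r$-stage schedule, put $\delta'=\delta/(2r)$. At each stage, hold the current policy fixed, collect fresh episodes, and run Algorithm 1 at level $\delta'$ for a positive candidate policy on the next scope. Deploy it once $\underline V_K$ exceeds the mean observed episode payoff by more than $\sqrt{\log(K(K+1)/\delta')/(2K)}$.

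By (4), Hoeffding's inequality and a union bound, every deployment improves on its predecessor with probability at least $1-\delta$. By the strong law of large numbers, a candidate with positive gain is almost surely deployed after finitely many episodes.

## 7 Separations

The templates in Sections 7.1 and 7.2 have two levels. A batch has one latent $U$ and $I$ items, and all other variables belong to items. Proofs are in Appendix C.

### 7.1 Handing over one action at a time can be the only way

The *production line* has actions $A_1,\dots,A_n$ and measurements $W_1,\dots,W_{n+1}$.

- Measurement $W_j$ reads $U$ and all $A_k$ with $k<j$.
- Action $A_k$ reads all $W_j$ and $A_j$ with $j<k$.
- A hidden cue $U_k$ affects $A_k$ and $W_k$.
- The reward reads all actions and measurements, and no latent.

**Theorem 3 (Production line).** *For $I\ge2$, the least number of stages that reaches full handover is $\lceil n/(I-1)\rceil$. For $I=2$, the only strictly increasing schedule that reaches it hands over $A_n,A_{n-1},\dots,A_1$, one at a time.*

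The one-shot failure can affect the sign of the gain, and hence the gate's decision.

**Corollary 4 (Staged gates fire where one-shot gates cannot).** *Take a nested template whose reward reads every other observed variable and no latent. Suppose a strictly increasing schedule ends at a scope that is not certifiable in one shot. Then there are a positive policy and two models $\theta,\theta'$ with the same legacy law such that:*

- *in $\theta$, applying the policy on the successive scopes strictly increases the value at every stage;*
- *in $\theta'$, the last deployment is strictly worse than the legacy.*

In $\theta$, the gate of Section 6.2 completes the handover almost surely. Consider instead any one-shot gate that deploys a harmful policy with probability at most $\delta$ in every model. In $\theta$, it makes the same final deployment with probability at most $\delta$, however many episodes it sees. This applies to the production line whenever $2\le I\le n$.

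### 7.2 Stages can multiply replication

**Theorem 5 (Sharpness and complexity).**

- *(i) For every simple graph $H$ there is a two-level template, of size linear in $H$, in which full handover is reachable in $r$ stages if and only if the chromatic number satisfies $\chi(H)\le I^r$.*
- *(ii) For each fixed $I\ge3$, it is NP-complete to decide whether full handover of a two-level template is certifiable in one shot. It is also NP-complete to decide whether it is reachable at all.*

Taking $H$ complete on $I^r$ vertices shows that the loop count in Theorem 2(iii) cannot be lowered.

### 7.3 Within-level dynamics can require longer logs

Turn the example of Section 5 into a course of treatment. Add a latent-free initial state $R^0$ with its own label. Let $R^i$ read $(R^{i-1},W^i,Y^i)$, and let $A^i$ also read $R^{i-1}$. Then *a course of $h$ steps is certifiable if and only if the logged courses have at least $2h$ steps.*

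Indeed, the required districts other than singletons are $\{W^i,Y^i:i\le j\}$ for $j\le h$. Every injective label-preserving placement of one is a copy. States have no neighbours, so they lie in no hedge. Neither do non-root instances of $W$ and $Y$, whose only children are states. An action $A^i$ extends the copy to a hedge exactly when $W^i$ and $Y^i$ are both roots. So a copy is hedge-free precisely when it places at most one root in each logged step.

## 8 Conclusion

Under hidden confounding and shared mechanisms, a deployment is certifiable exactly when each required district has a hedge-free copy. Iterating this criterion describes every certified schedule. Progressive handover can reach policies that no amount of legacy data certifies, and in nested bandits it can replace exponentially many inner steps.

The results have three limitations. *(i) Exactness.* Certifiability asks for vanishing slack. When it fails, partial-identification bounds such as those of [16] may still establish a large gain, and we do not compute them. *(ii) Model class.* The graph is known, latents are parentless and kernels are positive, which excludes deterministic legacies. The converse need not hold for a prescribed small alphabet. *(iii) Constants.* The bound (4) is of order $\sqrt{\log K/K}$, but its constant grows rapidly with the ancestor sets of the copies. We make no claim that it is practical or optimal.

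## Appendix A. Full Proof of Theorem 1

Step 1 shows that (c) implies (a), (b) and (4). Steps 2–5 prove the converse. One observation is used here and in Appendix B.

**Lemma 6 (Absorption).** *If $T$ is hedge-free and $F$ is rooted at a nonempty connected subset of $T$, then $F\subseteq T$.*

*Proof.* The set $F\cup T$ is rooted at $T$, so it equals $T$. ∎

### A.1 Step 1: The Certificate

The loop in Algorithm 1 never stalls. If $F\ne\phi D$ is connected, it is not a hedge, so some non-root has no child in $F$. Run on the true laws, the loop returns $Q[\phi D]$ within $n_D$ steps. With (2) and (3), this proves (b).

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all $J$ frequencies are within $\beta_K$ of their means for all $K$. Work on this event.

Suppose $\hat p>2\beta_K$. Then each frequency is within a factor $e^{\pm\epsilon}$ of its mean, where $\epsilon=2\beta_K/\hat p$. A sum of positive terms does not increase the largest logarithmic error, and (1) multiplies it by at most $2n_D$. Since (2) has nonnegative coefficients,

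$$e^{-\kappa\epsilon}V\le\widehat V\le e^{\kappa\epsilon}V$$

for all policies. Hence $0\le V-\underline V_K\le4\kappa\beta_K/\hat p$. If instead $\hat p\le2\beta_K$, the output $0$ is a valid lower bound.

When $\beta_K<p/3$, we have $\hat p>2p/3>2\beta_K$, which gives (4). Otherwise the right side of (4) exceeds 1. Finally, $\underline V_K\to V$ almost surely, by the strong law and continuity. This proves (a).

### A.2 Step 2: Free Moments

Fix $m>sk$. An *atom* is a tuple $(f,b,y,\xi)$. Here $f$ is a label, $b\in\mathcal X$ is its *output*, $y$ lists the letters it *reads* in its observed slots, and $\xi$ lists typed formal variables for its latent slots.

A *pattern* is a finite multiset of atoms, up to renaming of variables. Its size $|\alpha|$ is its number of atoms. With an independent latent for each variable, its *moment* is

$$z_\alpha=\mathbb E\prod_{(f,b,y,\xi)\in\alpha}q_f(b\mid y,U_\xi).$$

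Atoms are neighbours if they share a variable, and moments multiply over components. A set $T$ of mechanism nodes and an assignment $x$ define a pattern $[T,x]$, whose moment is $Q[T](x)$.

Let $\mathcal P$ be the finite set of nonempty connected patterns of size at most $s$. Call $\alpha\in\mathcal P$ *standard* if no atom outputs $0$.

When all latents are uniform on $[N]$, positive models are parametrised by the entries $t(f,b,y,u)=q_f(b\mid y,u)$ with $b\ne0$. These range over a nonempty open set $\Omega_N$, and every moment is a polynomial in $t$.

**Lemma 7 (Independence).** *For some $N$, the standard moments are algebraically independent on $\Omega_N$.*

*Proof.* Substitute the standard moments into a nonzero polynomial. The result is a sum $\sum_\gamma c_\gamma z_\gamma$ with nonzero coefficients. The patterns $\gamma$ are distinct, possibly empty or disconnected, and have no output $0$.

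Choose $\gamma$ with the most variables, say $n$, and let $N\ge n$. Then

$$z_\gamma=N^{-n}\sum_\iota\ \prod_{(f,b,y,\xi)\in\gamma}t(f,b,y,\iota\xi),$$

where $\iota$ ranges over maps from the variables to $[N]$. Fix an injective $\iota$. Its monomial mentions $n$ distinct latent values.

Suppose the same monomial arises from a pattern $\gamma'$ in the sum and a map $\iota'$. Then $\iota'$ takes $n$ values on at most $n$ variables, so it is injective, and $\iota^{-1}\iota'$ renames $\gamma'$ into $\gamma$. The coefficient of this monomial is therefore a positive multiple of $c_\gamma$. Thus each nonzero polynomial fails to be a relation for all large $N$.

Let $\mathfrak p_j$ be the ideal of relations among the standard moments for $N=j!$. It is prime, being the kernel of a homomorphism into a polynomial ring. A model on $[j!]$ can be realised on $[(j+1)!]$ by splitting latent values, so $\mathfrak p_{j+1}\subseteq\mathfrak p_j$.

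Chains of prime ideals in a polynomial ring in finitely many variables have bounded length, so this chain stabilises. Its intersection is zero by the preceding paragraphs. Hence some $\mathfrak p_j$ is zero. ∎

Fix such an $N$.

### A.3 Step 3: Spare Letters

A pattern $\alpha\in\mathcal P$ reads at most $sk<m$ letters. Its *spare letter* $d(\alpha)$ is the least letter that none of its atoms reads. Call $\alpha$ *reduced* if no atom outputs $d(\alpha)$. Give the reduced moment $z_\alpha$ weight $|\alpha|$.

If an atom $a$ outputs $d=d(\alpha)$, normalisation of its kernel gives

$$z_\alpha=z_{\alpha-a}-\sum_{b\ne d}z_{\alpha[a\to b]}.\tag{5}$$

Here $\alpha-a$ deletes the atom, and $\alpha[a\to b]$ changes its output to $b$.

**Lemma 8 (Reduced coordinates).**

- *(i) For each $\alpha\in\mathcal P$, the moment $z_\alpha$ is a polynomial in the reduced moments, the same in every model. Its monomials have weight at most $|\alpha|$. Each monomial of weight exactly $|\alpha|$ is a single reduced moment whose pattern reads the same letters as $\alpha$.*
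- *(ii) The map from $\Omega_N$ to the vector of reduced moments has surjective derivative almost everywhere.*

*Proof.* (i) Induct on $|\alpha|$, and then on the number of atoms that output $d(\alpha)$. If there are none, $\alpha$ is reduced. Otherwise apply (5). Its first term is a product over components of total size $|\alpha|-1$. Each other term has the same reads and spare letter as $\alpha$, and one fewer offending atom.

(ii) Exchanging the letters $0$ and $d(\alpha)$ in the outputs of $\alpha$ leaves its reads unchanged. It is thus an involution of $\mathcal P$ that matches standard with reduced patterns, so the two families have the same size.

By the Jacobian criterion, algebraically independent real polynomials have a Jacobian of full row rank outside a proper algebraic set. Lemma 7 therefore gives full rank for the standard moments almost everywhere. By (i), the standard moment map factors through the reduced one. The chain rule and the equality of sizes give full rank for the reduced moments too. ∎

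### A.4 Step 4: The Logs Depend Only on Visible Coordinates

Call a reduced pattern *visible* if it equals $[T,x]$ for some hedge-free set $T$ of mechanism nodes in a log graph and some assignment $x$.

**Lemma 9 (Visibility).** *For any logging policies, the log laws are polynomials in the visible moments.*

*Proof.* A log law is the product of its policy kernels and the c-factors of its components of mechanism nodes. These components are hedge-free by maximality. It therefore suffices to treat $Q[T](x)$ for hedge-free $T$.

Use the induction of Lemma 8(i), with $d=d([T,x])$. If no node of $T$ has value $d$, the pattern is reduced and hence visible.

Otherwise $x_v=d$ for some $v\in T$. No atom reads $d$, so **$v$ has no child in $T$**. Changing $x_v$ then changes only the output of $v$'s atom, and (5) becomes

$$Q[T](x)=Q[T\setminus v](x)-\sum_{b\ne d}Q[T](x^{v\to b}).$$

Each subtracted term has the same spare letter and one fewer offending node.

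It remains to check that each component $C$ of $T\setminus v$ is hedge-free. A set $F$ rooted at $C$ lies in $T$ by Lemma 6. It cannot contain $v$, which is a non-root with no child in $T$. So $F$ is a connected subset of $T\setminus v$ containing $C$, and equals $C$. The induction hypothesis now applies to every term. ∎

### A.5 Step 5: The Value Depends on an Invisible Coordinate

Suppose the required district $D_0$ of a reward $R$ has no hedge-free copy. Since $m>s$, there is an assignment $x^*$ giving the nodes of $\mathrm{An}(R)$ distinct nonzero letters. For each district $D$ of $R$, the pattern $[D,x^*]$ has spare letter $0$ and is reduced.

**The pattern $\alpha_0=[D_0,x^*]$ is not visible.** Suppose $\alpha_0=[T,x]$ with $T$ hedge-free. Matching atoms gives a label-preserving bijection $\phi:D_0\to T$ satisfying (C1). Two ports of $T$ that hold the same node carry the same letter. So do the corresponding ports of $D_0$, and they hold the same node because $x^*$ is injective. Thus (C2) holds and $\phi$ is a hedge-free copy, a contradiction.

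**Choice of policy.** Let $\rho_R$ be the indicator of $x_R^*$, and let all other payoffs vanish. Let each policy node $a\in\mathrm{An}(R)$ output $x_a^*$ when all its parents agree with $x^*$, and $0$ otherwise. By (2),

$$|\mathcal R|\,V=\sum_{x\in\mathcal S}\prod_Dz_{[D,x]},$$

where $\mathcal S$ consists of the assignments that obey this policy and have $x_R=x_R^*$. In particular, $x^*\in\mathcal S$.

**A monomial that cannot cancel.** Expand each factor by Lemma 8(i), and consider the monomial $\mathfrak m=\prod_Dz_{[D,x^*]}$. It has the largest possible weight, $\sum_D|D|$. An assignment $x\in\mathcal S$ falls into one of two cases.

- *Some mechanism node of $\mathrm{An}(R)$ reads $0$.* Then every monomial of largest weight contributed by $x$ contains a pattern that reads $0$. None of them is $\mathfrak m$.
- *No such node reads $0$.* Then no node of $\mathrm{An}(R)$ has value $0$, by reverse topological induction. This holds for $R$. Any other node has a child in $\mathrm{An}(R)$. A mechanism child does not read $0$, and a policy child with nonzero value has parents that agree with $x^*$. All patterns $[D,x]$ are therefore reduced, and $x$ contributes a single monomial with coefficient $+1$.

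The assignment $x^*$ contributes $\mathfrak m$, so the coefficient of $\mathfrak m$ is positive. Hence $\partial V/\partial z_{\alpha_0}$ is a nonzero polynomial in the reduced moments.

**Conclusion.** By Lemma 8(ii), the image of $\Omega_N$ has interior, so this derivative is also a nonzero polynomial in $t$. At almost every $t$, it is nonzero and the moment map is a submersion.

Near such a point we can move $z_{\alpha_0}$ in either direction while holding all other reduced moments fixed. One direction lowers $V$. By Lemma 9, the log laws do not change. This proves the last claim of the theorem and refutes (b).

A certificate valid in the second model stays at or below the smaller value with probability at least $1-\delta$. The data have the same law in the first model, so the certificate cannot converge there to the larger value. This refutes (a). ∎

## Appendix B. Full Proof of Theorem 2

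### B.1 The Largest Reachable Scope

**Lemma 10 (Monotonicity).** *If $\mathcal J$ is certifiable from logs of scopes contained in $\mathcal U$, then $\mathcal J\cup\mathcal U$ is certifiable from the log of $\mathcal U$.*

*Proof.* Ancestor sets do not depend on the scope. A required district $D'$ for $\mathcal J\cup\mathcal U$ is therefore a component of what remains of a required district $D$ for $\mathcal J$ after deleting the nodes labelled in $\mathcal U$.

By Theorem 1, $D$ has a hedge-free copy $\phi$ in some $G_{\mathcal I}$ with $\mathcal I\subseteq\mathcal U$. Its restriction to $D'$ is a copy in $G_{\mathcal U}$.

Let $F$ be rooted at $\phi D'$ in $G_{\mathcal U}$. Policy nodes have no neighbours, so $F$ contains none, and it is also rooted at $\phi D'$ in $G_{\mathcal I}$. By Lemma 6, $F\subseteq\phi D$. By (C1), $\phi^{-1}F$ is connected. It contains $D'$ and avoids the labels in $\mathcal U$, so it equals $D'$. The restricted copy is thus hedge-free. ∎

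The claim about running unions is immediate from Lemma 10.

Now take an increasing schedule that cannot be enlarged, and let $\mathcal U$ be its last scope. One exists because $\mathbf A$ is finite. Let $(\mathcal I_t)$ be any schedule. If all its scopes before $\mathcal I_t$ lie in $\mathcal U$, then $\mathcal I_t\cup\mathcal U$ is certifiable from $\mathcal U$, and so equals $\mathcal U$. By induction, $\mathcal U$ contains every reachable scope. This proves (i).

### B.2 A Reward That Descends from Every Node

In this case, every component of mechanism nodes of $G_{\mathcal I_t}$ is a required district. By Theorem 1 and Step 1 of its proof, the earlier log laws determine all their c-factors. They therefore determine the whole law of $G_{\mathcal I_t}$ under any policy.

By induction on $t$, the legacy law determines all these laws. Condition (b) thus holds for the legacy log alone, which proves (ii).

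### B.3 Products of Copies

In a nested episode, the ancestors of a reward contain at most one instance of each variable. We may therefore identify required districts with sets of template variables. A copy assigns each variable an address, so that variables sharing a template latent use the same instance of it. Condition (C2) is automatic.

Write $\mathbf I^t=(I_1^t,\dots,I_L^t)$. We show by induction that every required district $D$ for $\mathcal I_t$ has a hedge-free copy in the legacy graph $G(\mathbf I^t)$. For $t=0$, $D$ is its own copy: it is a component of $\mathrm{An}(R)$, and any hedge would lie in $\mathrm{An}(R)$.

Let $t\ge1$. By Theorem 1, $D$ has a hedge-free copy $\tau$ in $G_{\mathcal I_j}(\mathbf I)$ for some $j<t$. So $D$ avoids $\mathcal I_j$ and lies in a required district $D'$ for $\mathcal I_j$. By induction, $D'$ has a hedge-free copy $\sigma$ in $G(\mathbf I^j)$.

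Identify $[I_\ell^{j+1}]$ with $[I_\ell^j]\times[I_\ell]$ at each level. The two coordinate projections $p_1,p_2$ from $G(\mathbf I^{j+1})$ preserve labels, observed parents and latent parents. The pairing $\phi(v)=(\sigma(v),\tau(v))$ is a copy of $D$.

Let $F$ be rooted at $\phi D$. Then $p_1F$ is rooted at $\sigma D$, so $p_1F\subseteq\sigma D'$ by Lemma 6. Every node of $F$ is therefore an instance of some $v\in D'$, with first coordinate $\sigma(v)$.

In particular, $F$ avoids the labels in $\mathcal I_j$. Hence $p_2F$ is rooted at $\tau D$ in $G_{\mathcal I_j}(\mathbf I)$, and so equals $\tau D$. Every node of $F$ is then $(\sigma(v),\tau(v))$ for some $v\in D$. Thus $F=\phi D$.

Enlarging the loop counts to $\mathbf I^t$ adds no ancestors of $\phi D$, so the copy stays hedge-free. Theorem 1 now gives (iii). ∎

## Appendix C. Proofs of the Separations

By Theorem 2(i), it suffices to consider increasing schedules, with each step $\mathcal I\subseteq\mathcal J$ certified from $G_{\mathcal I}$ alone. The latent-free reward forms a singleton district, which always has a hedge-free copy. Neither rewards nor policy nodes can occur in a hedge. Superscripts denote items.

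### C.1 Proof of Theorem 3

Identify actions with their indices. The remaining required district for $\mathcal J$ consists of all measurements and the actions outside $\mathcal J$. A copy is a colouring $c:[n+1]\to[I]$, with roots $W_j^{c(j)}$ for all $j$ and $A_k^{c(k)}$ for $k\notin\mathcal J$.

**Number of stages.** Let $c$ be hedge-free and $k\in\mathcal J\setminus\mathcal I$. Then $c(j)\ne c(k)$ for every $j>k$. Otherwise $A_k^{c(k)}$ would be a neighbour of one root and a parent of another, giving a hedge.

The indices in $(\mathcal J\setminus\mathcal I)\cup\{n+1\}$ therefore have distinct colours. So a stage adds at most $I-1$ actions.

**Order.** For the same $k$, suppose $k<j\le n$ and $j\notin\mathcal J$. Then $W_k^{c(j)}$ is a non-root parent of the root $A_j^{c(j)}$, and it shares $U$ with the measurement roots. This is a hedge. By induction, every scope in an increasing schedule is a final segment of $[n]$.

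**Sufficiency.** Let $\mathcal I=\{b+1,\dots,n\}$ and $\mathcal J=\{a,\dots,n\}$, where $1\le b-a+1\le I-1$. Put

$$c(j)=\begin{cases}1,&j\le a,\\ j-a+1,&a<j\le b,\\ b-a+2,&j>b.\end{cases}$$

Suppose $F$ is a hedge, and let $k$ be the largest index of a non-root in $F$. Children have larger indices, so each non-root of index $k$ has a child that is a root.

If such a node is $W_k^i$, that child is an action $A_j^i$ with $k<j<a$. Then $i=1=c(k)$, so $W_k^i$ is itself a root, a contradiction.

The node is therefore some $A_k^i$, with $k\le b$. Its only neighbour $W_k^i$ lies in $F$, and is a root by the preceding paragraph. Hence $i=c(k)$, and $k\ge a$ because $A_k^i$ is not a root. But for $a\le k\le b$, no root of larger index lies in item $c(k)$. This is again a contradiction.

So $c$ is hedge-free, and any block of at most $I-1$ preceding actions can be added. Both claims follow. ∎

### C.2 Proof of Corollary 4

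Theorem 1 gives models $\theta,\theta'$ with the same legacy law and different values on the last scope $\mathcal I_r$. Their reward kernels agree, since $\{R\}$ has a hedge-free copy. By (2), the products of their other c-factors differ at some assignment $x^*$.

Let each handed-over action $a$ play the constant $x_a^*$. Let $P_t$ be the law of the parents of one reward under scope $\mathcal I_t$ in $\theta$. Let $P_r'$ be the corresponding law under $\mathcal I_r$ in $\theta'$. Then $P_r\ne P_r'$.

By positivity, the support of $P_t$ is exactly $\{x:x_a=x_a^*\text{ for all }a\in\mathcal I_t\}$. These supports strictly decrease, and $P_r,P_r'$ are distinct probability vectors on the last one. Hence $P_0,\dots,P_r,P_r'$ are linearly independent. They remain so when the policy is perturbed slightly to make it positive.

Choose a function $g$ with $\mathbb E_{P_t}g=t$ for all $t$ and $\mathbb E_{P_r'}g=-1$. Rescale it into $(0,1)$ by an increasing affine map. In both models, replace the reward kernel by one that outputs $1$ with probability $g$ and spreads the remaining mass evenly over the other letters. Take the indicator of $1$ as payoff.

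Rewards have no children and no latent parents, so the legacy laws still agree. The values have the required order. ∎

### C.3 Proof of Theorem 5

**Part (i).** Orient the edges of $H$ arbitrarily. Each vertex $j$ gets a measurement $W_j$ that reads $U$. Each arc $e=(j,k)$ gets an action $A_e$ with no observed parents. This action is a parent of $W_j$, and it shares an item-level latent of its own with $W_k$. The reward reads all actions and measurements, and no latent.

A copy of the district containing the measurements is a vertex colouring $c$ with $I$ colours. Each action $A_{(j,k)}$ outside $\mathcal J$ is placed in item $c(k)$.

A measurement has no child other than the reward, so the non-roots of a hedge are actions. For $e=(j,k)\notin\mathcal I$, the instance $A_e^i$ can be a non-root of a hedge only if its sole neighbour $W_k^i$ and its child $W_j^i$ are both roots. This means $c(j)=c(k)=i$. In that case it is a non-root exactly when $e\in\mathcal J$, and adding it to the copy gives a hedge.

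Thus the step from $\mathcal I$ to $\mathcal J$ is certifiable if and only if the edges in $\mathcal J\setminus\mathcal I$ form an $I$-colourable graph. Full handover is reachable in $r$ stages if and only if the edges of $H$ split into $r$ such graphs.

By a classical argument, this is equivalent to $\chi(H)\le I^r$. The product of the $r$ colourings properly colours $H$. Conversely, write the colours of a proper $I^r$-colouring as $r$ digits, and assign each edge to the first digit at which its ends differ.

**Part (ii).** Both problems are in NP. A witness is an increasing schedule of length at most $|\mathbf A|$ together with its copies, and hedge-freeness is checked in polynomial time. Since $I$-colourability is NP-complete for fixed $I\ge3$ [21], part (i) with $r=1$ gives hardness of the one-shot problem.

For reachability, we may take $H$ to be a connected graph with at least one edge. Use both orientations of every edge in the construction, and add one item-level latent shared by all actions.

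Let $\mathcal J$ be a nonempty proper set of arcs. Along an Euler circuit, some arc $(j,k)\notin\mathcal J$ is followed by an arc $(k,l)\in\mathcal J$. In any copy in the legacy log, the roots $A_{(j,k)}$ and $W_k$ lie in the same item $i$. The non-root $A_{(k,l)}^i$ is a neighbour of the first and a parent of the second, which gives a hedge. The first nonempty scope of any schedule must therefore be the full scope.

For the full scope, all roots are measurements. A hedge must contain an action neighbouring a root, namely some $A_{(j,k)}^{c(k)}$. Its child $W_j^{c(k)}$ must then be a root, so $c(j)=c(k)$. Conversely, a monochromatic edge gives a hedge as before. Full handover is thus reachable if and only if $H$ is $I$-colourable. ∎
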